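# John's Bound in Polynomial Time: Roundings and Pre-Conditioners for Semidefinite-Representable Conic Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Epelman and Freund proved that a feasible, well-posed conic linear system with $m$ equations has a pre-conditioner $B$ with $\mathcal C(Bd)\le\sqrt m\,\mu_d/\delta$. Their algorithm attains only $4m\mu_d/\delta$, because its ellipsoid is weaker than the one in John's theorem. We show that this gap closes when the norm is described by linear matrix inequalities.

More generally, let $K\subset\mathbb R^m$ be a symmetric convex body given as a linear image of a bounded spectrahedron with a strictly feasible point. We show that one determinant maximization problem of polynomial size yields an ellipsoid $E$ with $E\subseteq K\subseteq\sqrt m\,E$. It also yields a quadratic map that lifts $E$ into the spectrahedron. In real arithmetic, the ratio $\sqrt{m+\epsilon}$ is reached in a number of Newton steps that is polynomial in the size of the representation and logarithmic in $1/\epsilon$ and in the conditioning of the given point. The best published guarantee that we know of has order $m$, up to logarithmic factors, even for projections of polytopes.

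For the same class of sets we make two other existence theorems algorithmic: the symmetry-dependent rounding of Xiong and Freund, when a center and its symmetry are supplied, and Barvinok's approximation of a norm by a polynomial of fixed degree.

**AMS Subject Classification:** 90C22, 90C25, 90C60, 52A20

**Keywords:** Pre-conditioners, Löwner–John Ellipsoid, Semidefinite Representations, Conditioning

## 1 Introduction

We consider the conic linear system

$$(\mathrm{FP}_d):\quad Ax=b,\quad x\in C_X,$$

where $C_X$ is a regular cone in a finite-dimensional normed space $X$, the map $A:X\to\mathbb R^m$ is linear, and $d=(A,b)$. Multiplying the equations by a non-singular matrix $B$ preserves the solutions but changes Renegar's condition number $\mathcal C(d)$ [19]. Epelman and Freund [8] call $B$ a *pre-conditioner*.

To a feasible, well-posed instance they attach a symmetry measure $\mu_d$ and a symmetric convex body $\mathcal T_d\subset\mathbb R^m$. They show that $\mathcal C(Bd)\ge\mu_d$ for every $B$. They also show that an ellipsoid with $E\subseteq\mathcal T_d\subseteq\lambda E$ gives a pre-conditioner with

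$$\mathcal C(Bd)\le\lambda\,\mu_d/\delta,\tag{1}$$

where $\delta$ depends only on the cone and the norm. John's theorem [12] supplies $\lambda=\sqrt m$, and with this value (1) is tight. The algorithm of [8], stated for the Euclidean norm on $X$, reaches only $\lambda=4m$. The obstacle identified there is that $\mathcal T_d$ has no efficient description by half-spaces.

For the cones and norms in common use, however, $\mathcal T_d$ is a *projection* of a set with an efficient description. This suggests the following question.

> Is a description as a projection enough to reach John's bound in polynomial time?

We show that it is, for linear images of bounded, strictly feasible spectrahedra. For such sets we

1. compute a rounding with ratio $\sqrt{m+\epsilon}$ in the symmetric case, together with a quadratic certificate for the inner inclusion (Theorem 10);
2. obtain (1) with $\lambda=\sqrt{m+\epsilon}$ whenever the unit ball of $X$ is such a set, in a number of Newton steps that depends on neither $d$ nor $C_X$ (Theorem 13);
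3. go below the ratio $\sqrt m$ by any fixed factor, for large $m$, using polynomials of higher degree in place of ellipsoids (Theorem 17).

We first review what is known about computing roundings.

For a symmetric body given by a separation oracle, the ellipsoid method gives a ratio of order $m$ [10]. The algorithm of [8] is of this type. John's ratio can be approached efficiently for symmetric polytopes given by their vertices or by their facets [13, 7]. Goemans, Harvey, Iwata and Mirrokni [9] obtain $O(\sqrt m\log m)$ for symmetrized polymatroids. Their method improves an ellipsoid by finding a point of the body far outside it. This amounts to maximizing a convex quadratic function, which is NP-hard already over a cube [6], and any approximation factor in that step enters the final ratio.

The closest earlier work treats projections directly. Zhen and den Hertog [23] inscribe ellipsoids in projected polytopes by combining variable elimination with decision rules from adjustable robust optimization. Mittal and Hanasusanto [16] give semidefinite programs for circumscribed ellipsoids, including for affine images of sets. We know of no guarantee of order $\sqrt m$ for either scheme on general projections.

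For bodies that are not symmetric, Belloni and Freund [3] related the rounding ratio to the symmetry function. Xiong and Freund [22] recently proved that the ratio $\sqrt{m/\operatorname{sym}(K)}$ is always attainable, and they compute such a rounding for the convex hull of a given list of points. Barvinok [2] proved that polynomials of degree $2p$ approximate every norm within $\binom{m+p-1}{p}^{1/2p}$, leaving aside the cost of finding them. These bounds are theirs. What we add is an efficient computation for semidefinite-representable sets.

Pre-conditioning is also well understood for special norms on $X$. For the Euclidean norm one can orthonormalize the rows of the data (see [1, 18]), and for $\ell_p$ norms one can use Lewis's position [15]. Item 2 is of interest for general norms. The rounding of $\mathcal T_d$ itself appears to be new even for the nonnegative orthant with the $\ell_1$ or the Euclidean norm.

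Our method never searches for a distant point. We maximize volume over a subfamily of the inscribed ellipsoids, namely those that lift to the spectrahedron by a quadratic map of a particular form. In the symmetric case, the matrices of these ellipsoids form a tractable convex set that contains $yy^t$ for every $y\in K$. This is all that John's optimality argument requires, in the form given to it by Kiefer and Wolfowitz [14]. Quadratic decision rules are standard in robust optimization [4], and we certify their positivity by a block matrix, as in [11]. The new point is that this family is rich enough for John's bound.

The paper is organized as follows. Section 2 collects definitions and standard facts. Section 3 proves the rounding theorem and states the algorithm. Section 4 applies it to pre-conditioning, and Section 5 to polynomial approximation. Section 6 lists limitations and open questions. The complexity analysis is in Appendix A.

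## 2 Preliminaries

The space $\mathbb R^m$ carries the Euclidean norm, and $S^k$ denotes the real symmetric $k\times k$ matrices. For $Q\succeq0$ let

$$E_Q\triangleq\{Q\xi:\ \xi^tQ\xi\le1\}.$$

The support function of $E_Q$ is $\sqrt{u^tQu}$. If $Q\succ0$, then $E_Q=\{y:y^tQ^{-1}y\le1\}$. We say that $c+E_Q$ *rounds $K$ with ratio $\lambda$* if $c+E_Q\subseteq K\subseteq c+\lambda E_Q$. In [8] this is called a $1/\lambda$-rounding.

For a compact convex set $K$ and $z\in K$, let $\operatorname{sym}(K,z)$ be the largest $s\le1$ such that $z-s(K-z)\subseteq K$. Let $\operatorname{sym}(K)$ be the maximum of this quantity over $z$.

With $(\mathrm{FP}_d)$ we associate the sets

$$\mathcal H_d\triangleq\{b\theta-Ax:\ \theta\ge0,\ x\in C_X,\ \theta+\|x\|\le1\},\qquad \mathcal T_d\triangleq\mathcal H_d\cap-\mathcal H_d,$$

$$\mathcal G_d\triangleq\{b\theta-Ax:\ |\theta|+\|x\|\le1\}.$$

The data norm $\|d\|=\max\{\|A\|,\|b\|\}$ is the largest norm of a point of $\mathcal G_d$. For a feasible system, the distance to ill-posedness $\rho(d)$ is the radius of the largest ball about $0$ contained in $\mathcal H_d$ [19], or equivalently in $\mathcal T_d$. The system is *well-posed* if $\rho(d)>0$. In that case

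$$\mathcal C(d)=\|d\|/\rho(d),\qquad \mu_d=1/\operatorname{sym}(\mathcal H_d,0).$$

Let $C_X(1)=\{x\in C_X:\|x\|\le1\}$. The constant $\delta\in(0,1]$ is the radius of the largest ball about $0$ contained in $\operatorname{conv}(C_X(1)\cup-C_X(1))$.

**Definition 1** *A* representation of order $k$ *of a compact convex set $K$ consists of a subspace $\mathcal L\subseteq S^k$, given by a basis, and a linear map $\Pi$ on $\mathcal L$, such that*

$$P\triangleq\{Z\in\mathcal L:\ Z\succeq0,\ \operatorname{tr}Z=1\}$$

*contains a positive definite matrix and $K=\Pi(P)$. It is* centered with margin $\sigma>0$ *if we are also given $Z^0\in P$ with $\Pi Z^0=0$ and $Z^0\succeq\sigma I$. A* selection *on a subset $K'\subseteq K$ is a map $\Phi:K'\to P$ with $\Pi\Phi(y)=y$.*

Note that $\sigma\le1/k$. As in [8], we count Newton steps in real arithmetic. Each step below costs a number of operations polynomial in the order of the representation and the dimension of the set.

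For a self-concordant function $F$ on an open subset of an affine space, let $\|\Delta\|_\omega$ be the norm defined by its Hessian at $\omega$. The *Newton decrement* is $\nu(F,\omega)=\max\{\nabla F(\omega)^t\Delta:\|\Delta\|_\omega\le1\}$. We use the following standard facts.

**Theorem 2 ([17], [20, Chapter 2])**

*(a) If $\nu(F,\omega)\le1/4$, then one Newton step gives a point of the domain with decrement at most $1/9$.*

*Suppose further that $F$ is a barrier with parameter $\vartheta$ for a compact convex set $D$, and that we are given a relative interior point $\omega^0$ with $\operatorname{sym}(D,\omega^0)\ge\gamma$.*

*(b) A point with decrement at most $1/9$ is found in $O(\sqrt\vartheta\ln(2\vartheta/\gamma))$ Newton steps.*

*(c) For a linear objective that varies by at most $R$ on $D$, the barrier method produces feasible points with computable bounds on their optimality gaps. For any $g\in(0,R)$, the bound falls below $g$ within $O(\sqrt\vartheta\ln(2\vartheta R/(\gamma g)))$ steps.*

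The next lemma shows that the trace normalization in Definition 1 is no restriction.

**Lemma 3** *Let $K$ be an affine image of a bounded set $\{z:S(z)\succeq0\}$, where $S(z)=S_0+\sum_jz_jS_j\in S^k$. Given a point $\bar z$ with $S(\bar z)\succ0$ at which $-\ln\det S(z)$ has decrement at most $1/9$, one can write down a representation of $K$ of order $k$ and a matrix $Z^c\in P$ with $Z^c\succeq I/(2k)$.*

**Proof:** Put $\bar S=S(\bar z)$. Let $\Delta$ be the change in $S$ along the Newton step, and let $U=\bar S^{-1}-\bar S^{-1}\Delta\bar S^{-1}$. The Newton equations say that $\operatorname{tr}(US_j)=0$ for $j\ge1$. The eigenvalues of $\bar S^{1/2}U\bar S^{1/2}$ lie in $[8/9,10/9]$. Hence

$$Z(z)=U^{1/2}S(z)U^{1/2}/\operatorname{tr}(U\bar S)$$

has trace one for all $z$, and $Z^c=Z(\bar z)\succeq4I/(5k)$.

Let $\mathcal L$ be the span of the matrices $Z(z)$. Boundedness makes $z\mapsto Z(z)$ injective, so it is an affine bijection onto the trace-one matrices of $\mathcal L$. The given affine map therefore extends to a linear map $\Pi$ on $\mathcal L$. ■

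Theorem 2(b) finds such a $\bar z$ from any strictly feasible point. The class of sets covered includes projections of explicitly given polytopes and the unit balls of the $\ell_p$ and Schatten norms with rational $p$. It also includes the balls of sums and maxima of such norms, and their intersections with products of orthants, second-order cones and semidefinite cones. See [5] for the constructions.

A representation can be centered at a cost that depends only on its order and on the symmetry of $K$. The proof is in Appendix A.

**Lemma 4** *Suppose $0\in\operatorname{int}K$, and let $\mu=1/\operatorname{sym}(K,0)$. Given a representation of order $k$ and $Z^c\in P$ with $Z^c\succeq I/(2k)$, the representation can be centered with margin $1/(8k\mu)$ in $O(\sqrt k\ln(2k\mu))$ Newton steps. The value of $\mu$ need not be known.*

## 3 Roundings from quadratic selections

Throughout this section, $K=\Pi(P)\subset\mathbb R^m$ has a representation of order $k$ and $0\in\operatorname{int}K$. Fix $Z^0\in P$ with $\Pi Z^0=0$. For a parameter $s\in(0,1]$ put

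$$K_s\triangleq\{y\in K:\ -sy\in K\},\qquad\kappa\triangleq(1-s)/2.$$

Thus $K_1=K\cap-K$, and $K_s=K$ whenever $s\le\operatorname{sym}(K,0)$. The main case is $s=1$, in which $\kappa$ and the center $c$ below both vanish.

### 3.1 A determinant maximization problem

The unknowns are two matrices,

$$\mathbf Z=(Z_{ij})_{i,j=0}^m\in S^{k(m+1)}\ \text{ with blocks }Z_{ij}=Z_{ji}\in\mathcal L,\qquad W=\begin{pmatrix}1&v^t\\ v&Q\end{pmatrix}\in S^{m+1}.$$

We write $c\triangleq\sqrt{\kappa/s}\;v$. For $\xi_0\in\mathbb R$ and $\xi\in\mathbb R^m$ we write

$$Z(\xi_0,\xi)\triangleq\sum_{i,j=0}^m\xi_i\xi_jZ_{ij}.$$

Let $\mathcal M$ be the set of pairs $(\mathbf Z,W)$ with $\mathbf Z\succeq0$ and $W\succeq0$ that satisfy the two polynomial identities

$$\operatorname{tr}Z(\xi_0,\xi)=\xi_0^2+\xi^tQ\xi,\qquad \Pi Z(\xi_0,\xi)=2\xi_0^2\,c+2\xi_0\,Q\xi.\tag{2}$$

Comparing coefficients turns (2) into linear equations. For $1\le i,j\le m$ they read

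$$\operatorname{tr}Z_{00}=1,\quad\operatorname{tr}Z_{0j}=0,\quad\operatorname{tr}Z_{ij}=Q_{ij},\quad\Pi Z_{00}=2c,\quad\Pi Z_{0j}=Qe_j,\quad\Pi Z_{ij}=0.$$

We study the convex problem

$$(\mathrm D_s):\quad\max\{\ln\det W:\ (\mathbf Z,W)\in\mathcal M\}.$$

The first lemma shows that every feasible point describes an ellipsoid inside $K$.

**Lemma 5** *If $(\mathbf Z,W)\in\mathcal M$, then $c+E_Q\subseteq K$. If $Q\succ0$, then*

$$\Phi(y)\triangleq\tfrac12Z(1,\xi)+\tfrac12(1-\xi^tQ\xi)\,Z^0,\qquad\xi=Q^{-1}(y-c),\tag{3}$$

*is a quadratic selection on $c+E_Q$.*

**Proof:** Let $\xi^tQ\xi\le1$ and put $\zeta=(1,\xi)$. The matrix $Z(1,\xi)=(\zeta\otimes I)^t\mathbf Z(\zeta\otimes I)$ is positive semidefinite and lies in $\mathcal L$. So does the right-hand side of (3). By (2), that matrix has trace one and its image under $\Pi$ is $c+Q\xi$. ■

The second lemma shows that every point of $K_s$ gives a feasible point.

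**Lemma 6** *For each $y\in K_s$ there is $\mathbf Z_y$ such that $(\mathbf Z_y,W_y)\in\mathcal M$, where*

$$W_y\triangleq\begin{pmatrix}1&\sqrt{s\kappa}\,y^t\\ \sqrt{s\kappa}\,y&s\,yy^t\end{pmatrix}.$$

*Moreover, if $(\mathbf Z,W)\in\mathcal M$ and $W\succ0$, then*

$$\operatorname{tr}(W^{-1}W_y)\ \ge\ 1+s\,(y-c)^tQ^{-1}(y-c).\tag{4}$$

**Proof:** Choose $Z^+,Z^-\in P$ with $\Pi Z^+=y$ and $\Pi Z^-=-sy$. With $f=(1,sy)$ and $f'=(1,-y)$, define

$$\mathbf Z_y=\frac1{1+s}\left(ff^t\otimes Z^++s\,f'f'^{\,t}\otimes Z^-\right)\succeq0.$$

Its blocks lie in $\mathcal L$ and are symmetric in $i$ and $j$. Writing $\ell=y^t\xi$, its quadratic map is

$$Z(\xi_0,\xi)=\frac{(\xi_0+s\ell)^2Z^++s(\xi_0-\ell)^2Z^-}{1+s}.$$

Expanding the squares gives

$$\operatorname{tr}Z(\xi_0,\xi)=\xi_0^2+s\ell^2,$$

$$\Pi Z(\xi_0,\xi)=\frac{(\xi_0+s\ell)^2-s^2(\xi_0-\ell)^2}{1+s}\,y=(1-s)\xi_0^2\,y+2s\xi_0\ell\,y.$$

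These are the identities (2) with $Q=syy^t$ and $c=\kappa y$, which are the values prescribed by $W_y$. Also

$$W_y=gg^t+(1-\kappa)e_0e_0^t\succeq0,\qquad g=(\sqrt\kappa,\sqrt s\,y).$$

Hence $(\mathbf Z_y,W_y)\in\mathcal M$.

To prove (4), let $V=Q-vv^t\succ0$. The quadratic form of $W^{-1}$ at $(z_0,z)$ equals $z_0^2+(z-z_0v)^tV^{-1}(z-z_0v)$. We have $\sqrt s\,y-\sqrt\kappa\,v=\sqrt s\,(y-c)$, and $V^{-1}\succeq Q^{-1}$. Therefore

$$g^tW^{-1}g\ge\kappa+s(y-c)^tQ^{-1}(y-c),\qquad e_0^tW^{-1}e_0\ge1.$$

Adding the first inequality to $1-\kappa$ times the second gives (4). ■

**Theorem 7** *Problem $(\mathrm D_s)$ has an optimal solution. Every optimal solution has $W\succ0$ and satisfies*

$$c+E_Q\subseteq K,\qquad K_s\subseteq c+\sqrt{m/s}\;E_Q.$$

*In particular, for $s=1$ the ellipsoid $E_Q$ rounds $K\cap-K$ with ratio $\sqrt m$. For $s\le\operatorname{sym}(K,0)$, the ellipsoid $c+E_Q$ rounds $K$ with ratio $\sqrt{m/s}$.*

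**Proof:** Lemma 5 shows that $Q$ is bounded on $\mathcal M$. Since $\operatorname{tr}\mathbf Z=\operatorname{tr}W=1+\operatorname{tr}Q$, the set $\mathcal M$ is compact. Average the points of Lemma 6 over $y=\pm re_1,\dots,\pm re_m$, for a small $r>0$. The average is feasible and has $W\succ0$. Hence an optimum exists and has $W\succ0$.

For $y\in K_s$, the derivative of the objective in the direction of $(\mathbf Z_y,W_y)$ is nonpositive. That is, $\operatorname{tr}(W^{-1}W_y)\le m+1$. By (4),

$$(y-c)^tQ^{-1}(y-c)\le m/s.$$

The inner inclusion is Lemma 5. When $s=1$ we have $c=0$, so $E_Q=-E_Q$ lies in $K\cap-K$. ■

If the origin maximizes $\operatorname{sym}(K,\cdot)$ and $s=\operatorname{sym}(K)$, then the ratio in Theorem 7 is that of Xiong and Freund [22].

**Remark 8** *For a symmetric polytope given by its facets, $(\mathrm D_1)$ is the classical problem of the largest inscribed ellipsoid.*

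Let $K=\{y:|a_i^ty|\le1,\ i=1,\dots,n\}$, and represent $y$ by the diagonal matrix with entries $(1\pm a_i^ty)/(2n)$. Then (2) forces the diagonal entries of $Z(\xi_0,\xi)$ to be $(\xi_0^2+\xi^tQ\xi\pm2\xi_0a_i^tQ\xi)/(2n)$. For $Q\succeq0$, these forms are nonnegative exactly when $a_i^tQa_i\le1$ for all $i$.

**Remark 9** *Affine selections cannot replace quadratic ones.*

Let $K=\operatorname{conv}\{\pm e_i\}$, represented by the simplex of vectors $(x^+,x^-)\in\mathbb R^{2m}$ with $y=x^+-x^-$. Suppose there is an affine selection on $K/\lambda$. Then $x_i^+(e_i/\lambda)\ge1/\lambda$ and $x_i^+(-e_i/\lambda)\ge0$, so $x_i^+(0)\ge1/(2\lambda)$. The same holds for $x_i^-(0)$. Summing over $i$ gives $\lambda\ge m$.

### 3.2 On the complexity of computing the rounding

We solve $(\mathrm D_s)$ by path following, in the manner of [17, 21]. Let $N=k(m+1)$. For $w\ge1$ define, on the relative interior of $\mathcal M$,

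$$F_w(\mathbf Z,W)\triangleq-w\ln\det W-\ln\det\mathbf Z.$$

**Algorithm QJ (Quadratic John)**

- *Input:* a centered representation of $K$, and numbers $s,\epsilon\in(0,1]$.
- *Initialization:* Form the starting point of Lemma 18 in Appendix A. Use Theorem 2(b) to find $\omega\in\mathcal M$ with $\nu(F_1,\omega)\le1/9$. Set $w=1$.
- *Iteration:*

  **Step 1** If $w\ge(2N/\epsilon)^2$, return $c$, $Q$ and the selection (3).

  **Step 2** Multiply $w$ by $1+1/(8\sqrt N)$. Update $\omega$ by one Newton step for $F_w$, and go to Step 1.

**Theorem 10** *Suppose that $0\in\operatorname{int}K$ and that $K\subset\mathbb R^m$ has a centered representation of order $k$ with margin $\sigma$. Then Algorithm QJ terminates within*

$$O\!\left(\sqrt{km}\,\ln\frac{m}{\sigma\epsilon}\right)$$

*Newton steps. It returns $c$, $Q\succ0$ and a quadratic selection on $c+E_Q$, and*

$$c+E_Q\subseteq K,\qquad K_s\subseteq c+\sqrt{(m+\epsilon)/s}\;E_Q.$$

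*If $s=1$, then $c=0$.*

The proof is in Appendix A. The bound does not involve the eccentricity of $K$ or the size of $\Pi$.

## 4 Pre-conditioners for conic linear systems

The next lemma converts roundings into pre-conditioners. Its statement for $\mathcal T_d$ is Lemma 29 of [8].

**Lemma 11** *Suppose $(\mathrm{FP}_d)$ is feasible and well-posed. If $E_Q$ rounds either $\mathcal T_d$ or $\mathcal G_d$ with ratio $\lambda$, then $B=Q^{-1/2}$ satisfies $\mathcal C(Bd)\le\lambda\mu_d/\delta$.*

**Proof:** The set $\mu_d\mathcal T_d$ is convex and symmetric, and it contains $\mathcal H_d$. It therefore contains $\pm b$ and $\pm A\,C_X(1)$. By the definition of $\delta$,

$$(\delta/\mu_d)\,\mathcal G_d\subseteq\mathcal T_d\subseteq\mathcal G_d.\tag{5}$$

Now $\mathcal G_{Bd}=B\mathcal G_d$ and $\mathcal T_{Bd}=B\mathcal T_d$, and $BE_Q$ is the unit ball. If $E_Q$ rounds $\mathcal T_d$, then (5) gives $\rho(Bd)\ge1$ and $\|Bd\|\le\lambda\mu_d/\delta$. If $E_Q$ rounds $\mathcal G_d$, then (5) gives $\|Bd\|\le\lambda$ and $\rho(Bd)\ge\delta/\mu_d$. ■

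In the two theorems below, a set in $X$ is given by a representation $(\mathcal L_X,\Pi_X)$ of order $k$, together with a trace-one matrix $Z^c\in\mathcal L_X$ such that $Z^c\succeq I/(2k)$. Lemma 3 provides this once, independently of $d$. We take $\epsilon\in(0,1]$.

### 4.1 Rounding the set $\mathcal T_d$

**Theorem 12** *Suppose that $C_X(1)$ is given in this form and that $(\mathrm{FP}_d)$ is feasible and well-posed. In*

$$O\!\left(\sqrt{km}\,\ln\frac{2km\mu_d}{\epsilon}\right)$$

*Newton steps one can compute $Q\succ0$ with*

$$E_Q\subseteq\mathcal T_d\subseteq\sqrt{m+\epsilon}\;E_Q.$$

*The pre-conditioner $B=Q^{-1/2}$ satisfies $\mu_d\le\mathcal C(Bd)\le\sqrt{m+\epsilon}\;\mu_d/\delta$.*

**Proof:** Represent $\mathcal H_d$ by the block-diagonal matrices $\operatorname{diag}(\theta,\theta',Z)$ with $Z\in\mathcal L_X$, mapped to $b\theta-A\Pi_XZ$. This representation has order $k+2$. The matrix $\operatorname{diag}(1,1,kZ^c)/(k+2)$ has trace one, and its eigenvalues are at least $1/(2(k+2))$.

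Lemma 4 centers the representation with margin $1/(8(k+2)\mu_d)$. Apply Theorem 10 with $K=\mathcal H_d$ and $s=1$, for which $K_1=\mathcal T_d$. Lemma 11 gives the upper bound on $\mathcal C(Bd)$. The lower bound holds for every $B$ by [8, Theorem 18 and Proposition 25]. ■

For comparison, Theorem 34 of [8] gives the ratio $4m$, with a step count proportional to $m^2\ln^2\mathcal C(d)$ when $\|d\|$ is known. Here the count depends on the data only through $\mu_d$, which pre-conditioning does not change. On the other hand, the Newton systems in [8] are smaller, and that algorithm needs only a barrier for the dual cone.

### 4.2 A pre-conditioner that does not depend on the cone

If only the pre-conditioner is wanted, nothing needs to be known about $C_X$.

**Theorem 13** *Suppose that the unit ball of $X$ is given in the form above and that $[b,A]$ has rank $m$. In*

$$O\!\left(\sqrt{km}\,\ln\frac{2km}{\epsilon}\right)$$

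*Newton steps one can compute a non-singular matrix $B$ with the following property. For every regular cone $C_X$ for which $(\mathrm{FP}_d)$ is feasible and well-posed,*

$$\mathcal C(Bd)\le\sqrt{m+\epsilon}\;\mu_d/\delta.$$

**Proof:** Represent $\mathcal G_d$ by the matrices $\operatorname{diag}(\theta_+,\theta_-,Z_+,Z_-)$ with $Z_\pm\in\mathcal L_X$, mapped to

$$b(\theta_+-\theta_-)-A\Pi_X(Z_+-Z_-).$$

The order is $2k+2$. The matrix $\frac14\operatorname{diag}(1,1,Z^c,Z^c)$ centers this representation with margin $1/(8k)$. The set $\mathcal G_d$ is symmetric, and it has an interior by the rank assumption. Apply Theorem 10 with $s=1$, and then Lemma 11. ■

**Remark 14** *The factor $\sqrt m$ in Theorems 12 and 13 cannot be reduced.*

Take $A=[I,-I]$, $b=0$ and $C_X=\mathbb R^{2m}_+$ with the $\ell_1$ norm. Then $\mu_d=\delta=1$, and $\mathcal C(Bd)\ge\sqrt m$ for every $B$ [8, Remark 31].

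**Remark 15** *The selection gives a closed formula for solutions of perturbed systems.*

Suppose that $C_X(1)$ has a representation and that $K=\{Ax-b:x\in C_X,\ \|x\|\le R\}$ contains $0$ in its interior. Represent $K$ by $\Pi Z=RA\Pi_XZ-b\operatorname{tr}Z$, and apply Lemma 4 and Theorem 10 with $s=1$. The quadratic map $x(\Delta b)=R\,\Pi_X\Phi(\Delta b)$ then solves

$$Ax=b+\Delta b,\qquad x\in C_X,\qquad\|x\|\le R\tag{6}$$

for all $\Delta b\in E_Q$. If $U$ is any symmetric set of perturbations for each of which (6) is solvable, then $U\subseteq K\cap-K$. So this one formula covers $U/\sqrt{m+\epsilon}$, for all such $U$ at once.

## 5 Polynomial approximation of a norm

Ellipsoids cannot improve on the ratio $\sqrt m$, but polynomials of higher degree can. Barvinok [2] proves this by applying John's theorem to the convex hull of the tensor powers of a body. We replace that hull by a larger set that has a representation.

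We use a standard consequence of conic duality [5]. If $\mathcal L$ contains a positive definite matrix, then

$$\text{every linear function that is nonnegative on }\{Z\in\mathcal L:Z\succeq0\}\text{ equals }\operatorname{tr}(SZ)\text{ on }\mathcal L,\text{ for some }S\succeq0.\tag{7}$$

**Lemma 16** *Suppose $0\in\operatorname{int}K$. A centered representation of $K$ yields a centered representation of the polar $K^\circ$ with the same order and margin.*

**Proof:** Let $\mathcal L'$ be the space of matrices $S\in S^k$ for which there are $u_0\in\mathbb R$ and $u\in\mathbb R^m$ with

$$\operatorname{tr}(SZ)=u_0\operatorname{tr}Z-u^t\Pi Z\quad\text{for all }Z\in\mathcal L.$$

Since $K$ has an interior, $(u_0,u)$ is a well-defined linear function of $S$. Taking $Z=Z^0$ shows that $u_0=\operatorname{tr}(SZ^0)$. By (7), $K^\circ$ is the image of $\{S\in\mathcal L':S\succeq0,\ u_0=1\}$ under $S\mapsto u$.

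The congruence $S\mapsto(Z^0)^{1/2}S(Z^0)^{1/2}$ turns $u_0$ into the trace. It sends $S=I$, for which $u=0$, to $Z^0$. ■

**Theorem 17** *Let $|\cdot|$ be a norm on $\mathbb R^m$ whose unit ball has a centered representation of order $k$ with margin $\sigma$. Let $p$ be odd, let $m_p=\binom{m+p-1}{p}$, and let $\epsilon\in(0,1]$. In*

$$O\!\left(\sqrt{k^pm_p}\,\ln\frac{m_p}{\sigma^p\epsilon}\right)$$

*Newton steps, each of polynomial cost for fixed $p$, one can compute a sum-of-squares form $q$ of degree $2p$ such that*

$$q(u)^{1/2p}\le|u|\le(m_p+\epsilon)^{1/2p}\,q(u)^{1/2p}\qquad\text{for all }u.$$

**Proof:** Let $K$ be the polar of the unit ball, so that $|u|=\max_{y\in K}u^ty$. Let $(\mathcal L,\Pi,Z^0)$ be the representation of $K$ from Lemma 16.

Let $\hat{\mathcal L}\subseteq S^{k^p}$ be the span of the matrices $Z^{\otimes p}$ with $Z\in\mathcal L$. Let $\hat\Pi$ be the restriction of $\Pi^{\otimes p}$ to $\hat{\mathcal L}$. These data represent a set $\hat K$ in the $m_p$-dimensional space of symmetric tensors. The matrix $(Z^0)^{\otimes p}$ centers the representation with margin $\sigma^p$.

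For $y\in K$, the set $\hat K$ contains $y^{\otimes p}$ and $(-y)^{\otimes p}=-y^{\otimes p}$. These tensors span the space, so $0\in\operatorname{int}\hat K$.

We claim that

$$\langle u^{\otimes p},\hat y\rangle\le|u|^p\qquad\text{for all }\hat y\in\hat K.\tag{8}$$

We may assume $|u|=1$. By (7) there are $S_+,S_-\succeq0$ with $\operatorname{tr}(S_\pm Z)=\frac12(\operatorname{tr}Z\pm u^t\Pi Z)$ on $\mathcal L$. Write $\hat y=\hat\Pi\hat Z$, where $\hat Z\in\hat{\mathcal L}$ is positive semidefinite with trace one. For each sign vector $\chi\in\{+,-\}^p$ put

$$\pi_\chi=\operatorname{tr}\left((S_{\chi_1}\otimes\cdots\otimes S_{\chi_p})\hat Z\right)\ge0.$$

By multilinearity, $\sum_\chi\pi_\chi=\operatorname{tr}\hat Z=1$ and $\sum_\chi\chi_1\cdots\chi_p\,\pi_\chi=\langle u^{\otimes p},\hat y\rangle$. This proves (8).

Apply Theorem 10 to $\hat K$ with $s=1$, and set $q(u)=\langle u^{\otimes p},Qu^{\otimes p}\rangle$. Since $E_Q\subseteq\hat K$, inequality (8) gives $\sqrt{q(u)}\le|u|^p$. For $y\in K$ we have $y^{\otimes p}\in\hat K\cap-\hat K\subseteq\sqrt{m_p+\epsilon}\,E_Q$. Hence $(u^ty)^p\le\sqrt{(m_p+\epsilon)\,q(u)}$. Maximizing over $y\in K$ completes the proof. ■

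For fixed $p$ and large $m$, the ratio is asymptotic to $\sqrt m/(p!)^{1/2p}$.

## 6 Conclusions

For a linear image of a bounded, strictly feasible spectrahedron, John's ratio can be approached in polynomial time without computing either extremal ellipsoid. For norms of this kind, the pre-conditioning bound that Epelman and Freund obtained by an existence argument can therefore be reached by an algorithm, up to an arbitrarily small loss.

The results have three limitations. First, the method uses the matrix structure of the representation. It does not apply to a body known only through an oracle or a barrier function, and we do not know whether it extends to projections of hyperbolicity cones. Second, for $s<1$ the center and the value of $s$ must be supplied. We do not know how to find a concentric rounding with ratio $\sqrt{m/\operatorname{sym}(K)}$ without them. Third, our counts are in real arithmetic, and the matrix inequality in $(\mathrm D_s)$ has order $k(m+1)$. Practical use would require a solver that exploits its block structure.

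## A Analysis of Algorithm QJ

**Proof of Lemma 4:** Consider the problem

$$\beta^*=\max\{\beta:\ Z\in P,\ \ \Pi Z+\beta\,\Pi Z^c=0,\ \ -2\le\beta\le1\},$$

with the barrier $-\ln\det Z-\ln(\beta+2)-\ln(1-\beta)$. Since $-\Pi Z^c/\mu\in K$, we have $\beta^*\ge1/\mu$.

The point $(Z^c,-1)$ is strictly feasible. Its symmetry in the feasible set is at least $1/(2k)$, because $Z^c\succeq Z/(2k)$ for every $Z\in P$ and $-1$ has symmetry $1/2$ in $[-2,1]$.

Run the barrier method until its gap bound $g$ is at most the current value $\beta$. This happens no later than when $g\le1/(2\mu)$, so Theorem 2(c) gives the stated number of steps. At termination, $\beta\ge\beta^*/2\ge1/(2\mu)$. The matrix

$$Z^0=(Z+\beta Z^c)/(1+\beta)$$

lies in $P$ and satisfies $\Pi Z^0=0$. Since $\beta\le1$, it also satisfies $Z^0\succeq I/(8k\mu)$. ■

We now construct the starting point of Algorithm QJ. Let $\mathcal L_0=\{D\in\mathcal L:\operatorname{tr}D=0\}$. We have $K\subseteq\Pi(Z^0+\mathcal L_0)=\Pi(\mathcal L_0)$, so $\Pi$ maps $\mathcal L_0$ onto $\mathbb R^m$.

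By Gram–Schmidt, we can change coordinates in $\mathbb R^m$ so that

$$(\Pi D)_i=\operatorname{tr}(D_iD)\qquad\text{for }D\in\mathcal L_0,$$

where $D_1,\dots,D_m\in\mathcal L_0$ are orthonormal in the Frobenius inner product. We work in these coordinates and transform the ellipsoid and the selection back at the end.

**Lemma 18** *Let $r=\sigma^2/(4m)$. Define $\omega^0=(\mathbf Z^0,W^0)$ by*

$$Z_{00}=Z^0,\qquad Z_{0j}=rD_j,\qquad Z_{ij}=r\delta_{ij}Z^0\quad(1\le i,j\le m),\qquad v=0,\qquad Q=rI,$$

*where $\delta_{ij}$ is the Kronecker symbol. Then $\omega^0$ is a strictly feasible point of $\mathcal M$, and*

$$\operatorname{sym}(\mathcal M,\omega^0)\ge\sigma^3/(16m^2).$$

**Proof:** The identities (2) hold because $\Pi Z^0=0$, $\operatorname{tr}D_j=0$ and $\Pi D_j=e_j$.

Let $\mathbf D=[D_1,\dots,D_m]$ and $T=\operatorname{diag}(I_k,\sqrt r\,I_{km})$. Then

$$\mathbf Z^0=T\begin{pmatrix}Z^0&\sqrt r\,\mathbf D\\ \sqrt r\,\mathbf D^t&I_m\otimes Z^0\end{pmatrix}T.$$

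The operator norm of $\sqrt r\,\mathbf D$ is at most its Frobenius norm, which is $\sqrt{rm}=\sigma/2$. So the middle factor is at least $(\sigma/2)I$. Hence $\mathbf Z^0\succeq(r\sigma/2)I$. Also $W^0\succeq rI\succeq(r\sigma/2)I$.

Any two matrices in $P$ are within Frobenius distance $\sqrt2$, so $K$ has diameter at most $\sqrt2$. By Lemma 5, every $(\mathbf Z,W)\in\mathcal M$ has $Q\preceq I/2$. Therefore

$$\operatorname{tr}\mathbf Z=\operatorname{tr}W\le1+m/2\le2m.$$

Put $\gamma=r\sigma/(4m)=\sigma^3/(16m^2)$. Then $\mathbf Z^0\succeq\gamma\mathbf Z$ and $W^0\succeq\gamma W$. It follows that $\omega^0-\gamma(\omega-\omega^0)\in\mathcal M$ for every $\omega\in\mathcal M$. ■

**Proof of Theorem 10:** The function $F_1$ is a self-concordant barrier for $\mathcal M$ with parameter $N+m+1$. By Lemma 18 and Theorem 2(b), and since $k\le1/\sigma$, the initialization takes $O(\sqrt{km}\ln(m/\sigma))$ steps.

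We next show that $\nu(F_w,\omega)\le1/9$ at every visit to Step 1. The function $F_w$ is self-concordant for all $w\ge1$. Let $G=-\ln\det\mathbf Z$, let $h=1/(8\sqrt N)$, and let $w'=(1+h)w$. Then

$$F_{w'}=(1+h)F_w-hG.$$

The Hessian of $F_{w'}$ dominates those of $F_w$ and of $G$, and $G$ has barrier parameter $N$. Hence

$$\nu(F_{w'},\omega)\le(1+h)\,\nu(F_w,\omega)+h\sqrt N\le\tfrac18+\tfrac18=\tfrac14.$$

By Theorem 2(a), one Newton step restores the bound $1/9$. The weight reaches $(2N/\epsilon)^2$ after $O(\sqrt N\ln(N/\epsilon))$ steps, which gives the stated total.

It remains to check the output $\omega=(\mathbf Z,W)$. The inner inclusion and the selection come from Lemma 5. For the outer inclusion, fix $y\in K_s$ and put

$$\Delta=(\mathbf Z_y,W_y)-\omega,\qquad a=\operatorname{tr}(W^{-1}W_y),\qquad a'=\operatorname{tr}(\mathbf Z^{-1}\mathbf Z_y)\ge0,\qquad M=m+1.$$

The Frobenius norm of a positive semidefinite matrix is at most its trace. Therefore

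$$\|\Delta\|_\omega\le\sqrt w\,(a+\sqrt M)+a'+\sqrt N.$$

The bound on the decrement gives

$$w(a-M)+(a'-N)=-\nabla F_w(\omega)^t\Delta\le\tfrac19\left(\sqrt w\,(a+\sqrt M)+a'+\sqrt N\right).$$

Let $\eta=w^{-1/2}$, so that $\eta\le\epsilon/(2N)$. Dropping the terms in $a'$, which only help, and dividing by $w$ yields

$$a-M\le2N\eta^2+\tfrac\eta9(a+M)\le\eta M+\tfrac\eta9(a+M).$$

Thus $a(1-\eta/9)\le M(1+10\eta/9)$. Since $\eta\le1/2$ and $M\le N$, we obtain

$$a\le M(1+2\eta)\le m+1+\epsilon.$$

By (4), $s\,(y-c)^tQ^{-1}(y-c)\le m+\epsilon$, as required. ■
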